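\documentclass[aps,pra,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\p}{\bm{p}}
\newcommand{\q}{\bm{q}}
\newcommand{\h}{\bm{h}}
\newcommand{\bb}{\bm{b}}
\newcommand{\uu}{\bm{u}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\pd}{\dot{\bm{p}}}
\newcommand{\Femp}[1]{F_{#1}^{\text{(emp)}}}
\newcommand{\FG}[1]{F_{#1}^{\text{(Gauss)}}}

\begin{document}

\title{A short derivation of the Fisher information of the empirical distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the formula of Smiga, Radaelli, Binder and Landi for the
Fisher information in the histogram of a stationary process. The original
derivation regularizes a singular covariance matrix and expands its divergent
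inverse. We replace this by summing the components of one linear equation. The
hypotheses are those of the original, including its Gaussian approximation, and
the formulas for Markov chains and master equations follow in a few lines.
Separately, we show that for finite Markov processes the Gaussian approximation
changes the Fisher information by only a bounded amount.
\end{abstract}

\maketitle

\section{Introduction}

An estimation task begins with a record $X_1,\ldots,X_N$ whose law depends on an
unknown parameter $\theta$. By the Cram\'er-Rao bound, the variance of an unbiased
estimator is at least the reciprocal of the Fisher information (FI) of the data it
uses~\cite{Kay}. Often one keeps only the histogram of the record, or
\emph{empirical distribution} (ED). The ED, its score and its FI are
\begin{equation}
  q_x=\frac1N\sum_{i=1}^N\delta_{X_i,x}\,,\qquad
  S=\partial_\theta\ln \mathrm{P}_\theta(\q)\,,\qquad
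  \Femp{N}=\E[S^2]\,.
\end{equation}
When the outcomes are correlated, the law of $\q$ is rarely tractable.

Smiga, Radaelli, Binder and Landi~\cite{SRBL} replaced this law by the Gaussian
with the same mean and covariance. Their main result, Eq.~(26) of the arXiv
version, is that for a stationary process the resulting FI is, to leading order
in $N$,
\begin{equation}\label{eq:target}
  N\,\pd\T A^{-1}\pd\,,\qquad A=\PP+\Psi\PP+\PP\Psi\T .
\end{equation}
Here a dot denotes $\partial_\theta$, $\p$ is the distribution of one outcome,
$\PP=\mathrm{diag}(\p)$, and
\begin{equation}\label{eq:Psi}
  \Psi_{xy}=\sum_{k=1}^{N-1}\Big(1-\frac kN\Big)
  \big[\mathrm{P}(X_{1+k}=x\,|\,X_1=y)-p_x\big]\,.
\end{equation}
Related work treats the compression of quantum jump records~\cite{Jumps}, and asks
which Markov generators the law of the ED can tell apart~\cite{Pemmasani}. We know
of no other derivation of Eq.~\eqref{eq:target}.

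The obstacle is that the covariance of $\q$ is $(A-\p\p\T)/N$, which is singular.
Reference~\cite{SRBL} adds a small noise, inverts the perturbed matrix with the
Sherman-Morrison formula and two series expansions, and shows that the divergent
part drops out as the noise is removed. However, only the single vector
$\h=A^{-1}\pd$ is ever needed. Adding up the components of $A\h=\pd$ gives
$\p\T\h=0$, so $\h$ does not see the term $\p\p\T$ at all. This observation
replaces the noise, the inversion, the expansions and the limit.

The device has classical precedents. For independent outcomes it says that
$\PP^{-1}$ is a generalized inverse of the multinomial covariance, the fact behind
Pearson's $\chi^2$ statistic. Completing a singular covariance by a low-rank term
is also standard in linear estimation~\cite{Rao}. Our computation of the covariance
is that of Ref.~\cite{SRBL} in vector form, and the differentiation of a Gaussian
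density is textbook material~\cite{Kay}. Both are written out below.

\subsection{Summary of the main results}

Section~\ref{sec:emp} states Eq.~\eqref{eq:target} with its exact remainder and
then specializes it, as listed in Table~\ref{tab}. The proof is
Appendix~\ref{app:main}, which takes the place of Appendices A, B and C of
Ref.~\cite{SRBL}. Appendix~\ref{app:ext} covers singular $A$ and infinite
alphabets, and Appendix~\ref{app:Psi} evaluates $\Psi$ for Markov processes.

Section~\ref{sec:beyond} and Appendix~\ref{app:exact} go further than
Ref.~\cite{SRBL} and play no part in the proof of its result. They concern the
actual law of $\q$. Section~\ref{sec:ex} has two examples, and
Sec.~\ref{sec:concl} concludes.

\begin{table}[h]
\caption{Leading term of the FI of the ED in the Gaussian approximation, and its
relation to the actual FI for a finite alphabet.}
\label{tab}
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
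\hline\hline
Process & Leading term & Eq. & Actual FI\\
\hline
Stationary & $N\pd\T A^{-1}\pd$ & \eqref{eq:main} & at least this large\\
Markov chain & $N\pd\T A_\infty^{-1}\pd$ & \eqref{eq:disc} & equal up to $O(1)$\\
Master equation & $\tau\,\pd\T C_\infty^{+}\pd$ & \eqref{eq:cont} & equal up to $O(1)$\\
Detailed balance & $-\frac\tau2\,\pd\T\PP^{-1}\WW\pd$ & \eqref{eq:DB} & equal up to $O(1)$\\
\hline\hline
\end{tabular}
\end{table}

\section{Fisher information of the empirical distribution}\label{sec:emp}

\subsection{General process}\label{sec:general}

Consider a stationary process on $d$ letters, with all $p_x>0$ and with
probabilities differentiable in $\theta$. Put $C=N\,\mathrm{Cov}(\q)$, and let
$C^+$ invert $C$ on its range and vanish on its kernel. Let $\FG{N}$ be the FI of
the Gaussian family with mean $\p$ and covariance $C/N$. This is the quantity
computed in Ref.~\cite{SRBL}.

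We prove in Appendix~\ref{app:main} that, \emph{whenever $A$ is invertible},
\begin{equation}\label{eq:main}
  \boxed{\;\FG{N}=N\,\pd\T\big(\PP+\Psi\PP+\PP\Psi\T\big)^{-1}\pd+\kappa_N\,,
  \qquad \kappa_N=\tfrac12\tr\big[(C^+\dot C)^2\big]\,.\;}
\end{equation}
This holds for every $N$, with no Markov or mixing assumption.
Reference~\cite{SRBL} takes the covariance to scale as $1/N$, so that
$\kappa_N=O(1)$, and Eq.~\eqref{eq:main} is then exactly its main result. A precise
sufficient condition for $\kappa_N=O(1)$ is that $A^{-1}$ and $\dot A$ stay bounded
as $N$ grows.

Two extensions are proved in Appendix~\ref{app:ext}. First, $A$ may be singular,
provided the affine span of the possible values of $\q$ does not depend on
$\theta$. Here and below, $\pd\T A^{-1}\pd$ then means $\pd\T\h$ for any solution of
$A\h=\pd$. Second, for a countable alphabet, Eq.~\eqref{eq:target} is the limit of
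the leading terms for histograms with finitely many bins.

\subsection{Discrete-time Markov processes}

From now on, a Markov process is stationary and irreducible on a finite alphabet.
Its allowed transitions do not depend on $\theta$, and their probabilities or rates
are continuously differentiable in $\theta$.

Let $Q_{xy}$ be the probability of the step $y\to x$. The kernel of $1-Q$ is
spanned by $\p$, so $1-Q$ is a bijection on vectors with zero sum. Its Drazin
inverse $G=(1-Q)^+$ is the inverse of this bijection, extended by $G\p=0$.
Appendix~\ref{app:Psi} shows that $\Psi=QG+O(1/N)$ and $\dot\Psi=O(1)$. If the
matrix $A_\infty$ below is invertible, Eq.~\eqref{eq:main} therefore gives
\begin{equation}\label{eq:disc}
  \FG{N}=N\,\pd\T A_\infty^{-1}\pd+O(1)\,,\qquad
  A_\infty=\PP+QG\PP+\PP(QG)\T .
\end{equation}
The chain may be periodic, and $Q$ need not be diagonalizable.

\subsection{Continuous-time Markov processes}

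Let $\WW$ be a rate matrix, with rate $W_{xy}$ for the jump $y\to x$ and zero
column sums, and define $\WW^+$ in the same way as $G$. Now $q_x$ is the fraction of
the time interval $[0,\tau]$ spent in $x$, and $C=\tau\,\mathrm{Cov}(\q)$.
Appendix~\ref{app:Psi} gives
\begin{equation}\label{eq:cont}
  \FG{\tau}=\tau\,\pd\T C_\infty^+\pd+O(1)\,,\qquad
  C_\infty=-\WW^+\PP-\PP(\WW^+)\T .
\end{equation}
Under detailed balance, $\WW\PP=\PP\WW\T$, the two terms of $C_\infty$ are equal.
Once more a single vector suffices. The choice $\h=-\frac12\PP^{-1}\WW\pd$ satisfies
$C_\infty\h=\WW^+\WW\pd=\pd$, so $\pd\T C_\infty^+\pd=\pd\T\h$ and
\begin{equation}\label{eq:DB}
  \FG{\tau}=-\frac\tau2\,\pd\T\PP^{-1}\WW\pd+O(1)\,.
\end{equation}
This replaces the study of Drazin inverses of products in Appendix D of
Ref.~\cite{SRBL}.

\subsection{Finite sequences}

The blocks $(X_i,\ldots,X_{i+L-1})$ form a stationary process on the alphabet of
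allowed words of length $L$. Equation~\eqref{eq:main} thus applies to the ED of
these words, with $N-L+1$ in place of $N$.

\section{Beyond the Gaussian approximation}\label{sec:beyond}

We now turn to the actual law of $\q$, for a finite alphabet. Differentiating
$\E[1]=1$ and $\E[\q]=\p$ gives $\E[S]=0$ and $\E[S(\q-\p)]=\pd$. Expanding the
square then shows that, for every vector $\bb$,
\begin{equation}\label{eq:square}
  \Femp{N}=N\big(2\bb\T\pd-\bb\T C\bb\big)
  +\E\Big[\big(S-N\bb\T(\q-\p)\big)^2\Big]\,.
\end{equation}
Take $\bb=\h=A^{-1}\pd$. Since $\p\T\h=0$ and $C\h=\pd$ [Eq.~\eqref{eq:key}],
\begin{equation}\label{eq:actual}
  \Femp{N}=N\,\pd\T A^{-1}\pd+\E\big[(S-N\h\T\q)^2\big]\,.
\end{equation}
Hence Eq.~\eqref{eq:target} is always a lower bound. This is an instance of the
known moment bound on the FI~\cite{SMN,ZS}.

Equation~\eqref{eq:actual} also shows in what sense $\q$ has to be approximately
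Gaussian. Let $A^{-1}$ and $\dot A$ be bounded and put $\bxi=\sqrt N(\q-\p)$. By
Eq.~\eqref{eq:score}, the Gaussian score is
$S^{\text{(Gauss)}}=N\h\T\q+O(1+|\bxi|^2)$. So if $\E|\bxi|^4$ and
$\E[(S-S^{\text{(Gauss)}})^2]$ are $o(N)$, the last term of Eq.~\eqref{eq:actual}
is $o(N)$. A central limit theorem alone is not enough (Sec.~\ref{sec:counter}).

For Markov processes no such hypothesis is required. We prove in
Appendix~\ref{app:exact} that, in discrete and continuous time respectively,
\begin{equation}\label{eq:exact}
  \Femp{N}=N\,\pd\T A_\infty^{-1}\pd+O(1)\,,\qquad
  \Femp{\tau}=\tau\,\pd\T C_\infty^+\pd+O(1)\,.
\end{equation}
The matrix $A_\infty$ may be singular. Words of length $L$ are included, because
the blocks of an irreducible Markov chain form an irreducible Markov chain.

\section{Examples}\label{sec:ex}

\subsection{Two-level system}

With rate $\alpha$ for $1\to2$ and rate $\beta$ for $2\to1$, detailed balance
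holds, $\p=(\beta,\alpha)/(\alpha+\beta)$ and $\WW\pd=-(\alpha+\beta)\pd$.
Equations~\eqref{eq:DB} and~\eqref{eq:exact} give
\begin{equation}
  \Femp{\tau}=\tau\,\frac{(\beta\dot\alpha-\alpha\dot\beta)^2}
  {2\alpha\beta(\alpha+\beta)}+O(1)\,.
\end{equation}
This is the rate found in Ref.~\cite{SRBL}, now for the actual law of the
occupation times.

\subsection{Alternating runs}\label{sec:counter}

Let $a_1=\frac12$, $a_2=\frac14$ and
$a_k=2^{-k}\big[1+\frac1{10}\sin\big((3/2)^k\theta\big)\big]$ for $k\geqslant3$. The
numbers $4(a_k-2a_{k+1}+a_{k+2})$ lie between $0.1\times2^{-k}$ and
$1.9\times2^{-k}$, and they form a probability distribution on $k\geqslant1$ with
mean $2$. Consider the stationary process made of alternating runs of 0s and 1s
whose lengths are independent with this distribution. It is regenerative with
exponential tails, so for each $\theta$ it is ergodic and $\q$ obeys a central limit
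theorem~\cite{Asmussen}.

By symmetry $\pd=0$, so Eq.~\eqref{eq:target} vanishes. On the other hand, the run
in progress at time 1 ends at time $j$ with probability $2(a_j-a_{j+1})$, so
$\mathrm{P}(q_0=1)=a_N$. At $\theta=0$ and for $N\geqslant3$, this one value of $\q$
gives
\begin{equation}
  \Femp{N}\geqslant \dot a_N^2/a_N=10^{-2}\,(9/8)^N .
\end{equation}
For general processes, the Gaussian hypothesis thus cannot be weakened to
convergence in distribution.

\section{Conclusions}\label{sec:concl}

The formula of Ref.~\cite{SRBL} follows from the covariance of the histogram and
its normalization. Solving one linear equation, rather than inverting a matrix,
removes both the regularization and the algebra of Drazin inverses. For the actual
law of a histogram with finitely many bins the formula is a lower bound, and for
finite Markov processes it is correct up to a bounded term.

\appendix

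\section{Proof of Eq.~\eqref{eq:main}}\label{app:main}

\emph{Step 1: the covariance.} Let $\bm\delta_i$ be the vector with entries
$\delta_{X_i,x}$, so that $\q=N^{-1}\sum_i\bm\delta_i$ and $\E[\q]=\p$. Each
$\bm\delta_i$ has covariance $\PP-\p\p\T$. For $k\geqslant1$, the $(x,y)$ entry of
$\mathrm{Cov}(\bm\delta_{i+k},\bm\delta_i)$ is
$[\mathrm{P}(X_{1+k}=x\,|\,X_1=y)-p_x]\,p_y$. This matrix and its transpose each
occur $N-k$ times in the covariance of $\sum_i\bm\delta_i$. Therefore
\begin{equation}\label{eq:C}
  C=A-\p\p\T .
\end{equation}

\emph{Step 2: the rank-one term.} Let $\uu=(1,\ldots,1)\T$. Since $\uu\T\q=1$, we
have $\uu\T\pd=0$ and $\uu\T C=0$, that is, $\uu\T A=\p\T$. If $A\h=\pd$, then
\begin{equation}\label{eq:key}
  \p\T\h=\uu\T A\h=\uu\T\pd=0\,,\qquad\text{and so}\qquad C\h=\pd\,.
\end{equation}

\emph{Step 3: the score.} The matrix $A$ is invertible near the given $\theta$, so
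by Eq.~\eqref{eq:C} the range of $C$ is the whole space $V$ of zero-sum vectors. The
Gaussian thus has a density on the fixed hyperplane $\p+V=\{\uu\T\q=1\}$. With
$\bxi=\sqrt N(\q-\p)\in V$, its logarithm is
$-\frac12\bxi\T C^+\bxi-\frac12\ln\det(C|_V)$ plus a constant. Differentiate in
$\theta$ at fixed $\q$. By Eq.~\eqref{eq:key}, $\pd\T C^+\bxi=\h\T\bxi$, so
\begin{equation}\label{eq:score}
  S^{\text{(Gauss)}}=\sqrt N\,\h\T\bxi
  +\tfrac12\big[\bxi\T C^+\dot CC^+\bxi-\tr(C^+\dot C)\big]\,.
\end{equation}
Both terms have mean zero. The first is odd in $\bxi$ and the second is even, so
they are uncorrelated. The first has variance $N\h\T C\h=N\pd\T\h$. The second has
variance $\kappa_N$, because $\mathrm{Var}(\bxi\T B\bxi)=2\,\tr[(BC)^2]$ for a
centered Gaussian of covariance $C$ and any symmetric $B$. Adding the two proves
Eq.~\eqref{eq:main}. \hfill$\square$

Step 2 works with any $\bm v\in V$ in place of $\pd$, and gives
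$\bm v\T C^+\bm v=\bm v\T A^{-1}\bm v$. Hence $\|C^+\|\leqslant\|A^{-1}\|$, which
justifies the condition for $\kappa_N=O(1)$ in Sec.~\ref{sec:general}.

\section{Singular matrices and infinite alphabets}\label{app:ext}

The affine span of the values of $\q$ is $\p+V$, where $V$ is the range of $C$.
Suppose it does not depend on $\theta$. Then $\pd\in V$, say $\pd=C\bb$, and
$\h=\bb-(\p\T\bb)\uu$ solves $A\h=\pd$. The number $\pd\T\h$ is the same for all
solutions, since $A$ is symmetric. Appendix~\ref{app:main} now applies with this
$V$.

Next let the alphabet be $\{1,2,\ldots\}$, with $\sum_x\dot p_x=0$. We read
$A^{-1}\pd$ as a solution $\h$ of $A\h=\pd$ with $\sum_xp_xh_x^2<\infty$. Steps 1
and 2 are unchanged, their sums converging absolutely by the Cauchy-Schwarz
inequality. For every bounded $\bb$ they give
\begin{equation}\label{eq:var}
  2\bb\T\pd-\bb\T C\bb=\pd\T\h-(\bb-\h)\T C(\bb-\h)\,.
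\end{equation}
Merge all letters $x>m$ into one bin, and suppose that the merged processes satisfy
either form of the hypothesis of Eq.~\eqref{eq:main}. Equation~\eqref{eq:var} for a
merged process shows that its leading term is $N$ times the maximum of the left side
over vectors $\bb$ that are constant on $x>m$. This maximum is at most $\pd\T\h$.
Choosing $b_x=h_x$ for $x\leqslant m$ and $b_x=0$ otherwise gives
$(\bb-\h)\T C(\bb-\h)\leqslant N\sum_{x>m}p_xh_x^2$, which tends to zero as
$m\to\infty$. The leading terms therefore converge to $N\pd\T\h$. As in
Ref.~\cite{SRBL}, the term $\kappa_N$ is discarded here. We do not claim that it is
bounded uniformly in $m$.

\section{The correlation matrix of a Markov process}\label{app:Psi}

In discrete time $\Psi=\sum_{k=1}^{N-1}(1-k/N)(Q^k-\p\uu\T)$. Multiplication by
$1-Q$ telescopes this sum to $Q-N^{-1}\sum_{k=1}^NQ^k$. The columns of $\Psi$ have
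zero sum, so applying $G=G^2(1-Q)$ yields
\begin{equation}
  \Psi=QG-\frac1N\,G^2\big(Q-Q^{N+1}\big)\,.
\end{equation}
The powers of $Q$ are stochastic matrices, so $Q^{N+1}=O(1)$ and, by the product
rule, $\partial_\theta Q^{N+1}=O(N)$. Thus $\Psi=QG+O(1/N)$ and $\dot\Psi=O(1)$.

In continuous time, Step 1 with integrals in place of sums gives
$C=\Psi\PP+\PP\Psi\T$. Integration by parts replaces the telescoping:
\begin{equation}
  \Psi=\int_0^\tau\Big(1-\frac t\tau\Big)\big(e^{\WW t}-\p\uu\T\big)\,dt
  =-\WW^++\frac1\tau(\WW^+)^2\big(e^{\WW\tau}-1\big)\,.
\end{equation}
As before, $C=C_\infty+O(1/\tau)$ and $\dot C=O(1)$. Every vector can be written as
$\bb=\WW\T\bm\phi+c\,\uu$, and then
\begin{equation}
  \bb\T C_\infty\bb=-2\,\bm\phi\T\PP\WW\T\bm\phi
  =\sum_{x\neq y}W_{xy}p_y(\phi_x-\phi_y)^2 .
\end{equation}
By irreducibility, $C_\infty$ is positive definite on zero-sum vectors. For large
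$\tau$, Step 3 therefore applies with $\h=C^+\pd$ and gives Eq.~\eqref{eq:cont}.
Under detailed balance $e^{\WW t}\PP$ is symmetric, and hence so are $\Psi\PP$ and
its limit $-\WW^+\PP$.

\section{Proof of Eq.~\eqref{eq:exact}}\label{app:exact}

We show that $S$ is linear in $\q$ up to a term of bounded mean square. The law of
the transition counts used below is due to Whittle~\cite{Whittle}; see
Refs.~\cite{Polettini,HKST} for continuous time. Shifting a table of counts with
Metropolis weights is an idea of Ref.~\cite{DS}, and extracting a zero-mean identity
from such a shift follows Stein's method~\cite{CStein}.

\emph{Notation.} To treat both cases together, write $N$ also for $\tau$, and put
$C_\infty=A_\infty-\p\p\T$ in discrete time. For each allowed transition $e=(x,y)$,
meaning $y\to x$, let $K_e$ be $Q_{xy}$ or $W_{xy}$, and let $n_e$ count its
occurrences. Define
\begin{equation}
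  \pi_e=K_ep_y\,,\quad \lambda_e=NK_eq_y\,,\quad
  \eta_e=\frac{n_e}{N\pi_e}-1\,,\quad \zeta_e=\frac{\lambda_e}{N\pi_e}-1\,,\quad
  \epsilon=\max_e\{|\eta_e|,|\zeta_e|\}\,.
\end{equation}
If $s$ and $f$ are the first and last states, the table $n$ obeys
\begin{equation}\label{eq:constraints}
  \sum_y(n_{xy}-n_{yx})=\delta_{xf}-\delta_{xs}\,,\qquad
  \text{and, in discrete time only,}\quad \sum_xn_{xy}=Nq_y-\delta_{yf}\,.
\end{equation}
Constants in $O(\cdot)$ depend on neither $N$ nor the trajectory.

\emph{Fluctuations.} Up to a bounded term, $n_e-\lambda_e$ is a martingale $M$. Its
quadratic variation $[M]$ is at most $N$ in discrete time. In continuous time it
equals $n_e$, which is dominated by a Poisson variable of mean $O(N)$. The
Burkholder-Davis-Gundy inequality $\E M^4\leqslant c\,\E([M]^2)$~\cite{Kallenberg}
shows that $n_e-\lambda_e$ is $O(\sqrt N)$ in $L^4$. By the first constraint, so is
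$\sum_y(\lambda_{xy}-\lambda_{yx})$, which is entry $x$ of $N(Q-1)\q$ or of
$N\WW\q$. Applying $G$ or $\WW^+$ gives the same bound for $N(\q-\p)$. Hence
\begin{equation}\label{eq:fourth}
  \E[\epsilon^4]=O(N^{-2})\,.
\end{equation}

\emph{Law of the counts.} Let $w(n)$ be the probability of the table $n$ given
$(s,f,\q)$, equal to zero for impossible tables. Suppose all $q_y>0$. On tables with
positive entries that obey Eq.~\eqref{eq:constraints},
\begin{equation}\label{eq:w}
  w(n)\propto t_f(n)\prod_e\frac{\lambda_e^{n_e}}{n_e!}\,,
\end{equation}
where $t_f(n)=\sum_{\mathcal T}\prod_{e\in\mathcal T}n_e$ is a sum over the spanning
trees directed towards $f$. To see this, let $v_y=\sum_xn_{xy}+\delta_{yf}$ be the
number of visits to $y$. The BEST theorem~\cite{BEST} states that the number of
state sequences from $s$ to $f$ with counts $n$ is
$t_f(n)\prod_y(v_y-1)!/\prod_en_e!$. In discrete time each sequence has probability
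$p_s\prod_eK_e^{n_e}$, and the $v_y=Nq_y$ are fixed. In continuous time, integrating
over the holding times with fixed totals $Nq_y$ multiplies this weight by
$\prod_ye^{\WW_{yy}Nq_y}(Nq_y)^{v_y-1}/(v_y-1)!$. Both cases give Eq.~\eqref{eq:w}.

\emph{Splitting the score.} Put $g_e=\partial_\theta\ln K_e$. The whole trajectory
has score $\dot p_s/p_s+\sum_eg_e(n_e-\lambda_e)$, where $\sum_eg_e\lambda_e=0$ in
discrete time. Differentiating the sum over trajectories with a given $\q$ shows that
$S$ is the conditional mean of this score given $\q$. In continuous time this is
justified by dominated convergence, since trajectories with $k$ jumps have total
volume at most $d^{k+1}N^k/k!$.

Let $\mathcal Z$ be the space of real tables that solve Eq.~\eqref{eq:constraints}
with zero right-hand sides. Orthogonal projection in the inner product with weights
$\pi_e$ gives $g_e=g_e^0+z_e/\pi_e$, where $z\in\mathcal Z$ and $\sum_eg^0_ez'_e=0$
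for all $z'\in\mathcal Z$. So $\sum_eg_e^0n_e$ is a fixed linear combination of the
left-hand sides in Eq.~\eqref{eq:constraints}. Substituting the right-hand sides, and
recalling that $\lambda_e$ is linear in $N\q$, we obtain
\begin{equation}\label{eq:split}
  S=N\bb\T\q+N\,\E[\ell\,|\,\q]+O(1)\,,\qquad \ell=\sum_ez_e(\eta_e-\zeta_e)\,,
\end{equation}
with $\bb$ independent of $N$.

\emph{The middle term is bounded in $L^2$.} The space $\mathcal Z$ has a basis of
integer tables, so by linearity we may assume that $z$ is an integer table. Set
\begin{equation}
  r_\pm=\frac{w(n\pm z)}{w(n)}\,,\qquad D=\min(1,r_-)-\min(1,r_+)\,.
\end{equation}
The shift $n\to n+z$ shows that
\begin{equation}\label{eq:zero}
  \E[D\,|\,s,f,\q]=\sum_n\min\{w(n),w(n-z)\}-\sum_n\min\{w(n),w(n+z)\}=0\,.
\end{equation}
Let $N$ be large and $\epsilon\leqslant\frac12$. Then all $q_y>0$ and
$n_e\geqslant N\pi_e/2$, so Eq.~\eqref{eq:w} applies to $n$ and $n\pm z$. The shift
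changes each $n_e$ by a factor $1+O(1/N)$. It does the same to $t_f(n)$, a polynomial
with nonnegative coefficients. Hence
\begin{equation}
  r_\pm=\big[1+O(1/N)\big]\prod_e\Big(\frac{1+\zeta_e}{1+\eta_e}\Big)^{\pm z_e}
  =1\mp\ell+O(\epsilon^2+1/N)\,.
\end{equation}
Since $\min(1,1+\ell)-\min(1,1-\ell)=\ell$, this gives $D-\ell=O(\epsilon^2+1/N)$.
The same bound holds for $\epsilon>\frac12$, because $|D|\leqslant1$ and
$\ell=O(\epsilon)$. By Eqs.~\eqref{eq:zero} and~\eqref{eq:fourth},
\begin{equation}
  \big\|\E[\ell\,|\,\q]\big\|_2=\big\|\E[\ell-D\,|\,\q]\big\|_2
  \leqslant\|\ell-D\|_2=O(1/N)\,.
\end{equation}

\emph{Identifying the rate.} We now have $\|S-N\bb\T\q\|_2=O(1)$, and $\E[S]=0$
forces $\bb\T\p=0$. Moreover $\pd=\E[S(\q-\p)]=C\bb+O(N^{-1/2})$, while
$C=C_\infty+O(1/N)$ by Appendix~\ref{app:Psi}. Letting $N\to\infty$ gives
$C_\infty\bb=\pd$, and in discrete time also $A_\infty\bb=\pd$. With this $\bb$,
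Eq.~\eqref{eq:square} becomes $\Femp{N}=N\pd\T\bb+O(1)$, which is
Eq.~\eqref{eq:exact}. \hfill$\square$

\end{document}
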